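# Exact bicriteria ratios for maximizing a monotone submodular function minus a modular function under noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of $f-c$, where $f$ is monotone submodular, $c$ is non-negative modular, and $f$ is observed with adversarial relative error $\varepsilon$. For a cardinality bound $k$, Gong, Liu, Geng and Fang obtained the bicriteria ratio $\big(\frac{1-\varepsilon}{1+\varepsilon+2\varepsilon k}(1-e^{-1}),1\big)$. We improve this ratio in the same running time and show that, for every fixed $k\ge2$ and $\varepsilon$, the new ratio is optimal among algorithms with $o(n^2)$ queries. We then determine the optimal trade-off between the two criteria, constants included, for larger query budgets $Q$. For $k\ll\sqrt{n\ln Q}$ it is an explicit exponential curve, attained under every matroid of rank $k$. For $k\gg\sqrt{n\ln Q}$ and small individual costs it is a different explicit curve. Our results also give the exact ratios for $c=0$ in both ranges when $k=o(n)$.

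**Keywords** Submodular minus modular · Multiplicative noise · Bicriteria algorithm · Matroid constraint · Query complexity

## 1 Introduction

Submodular functions model benefits with diminishing returns. Let $G$ be a set of $n$ elements, and write $f_S(T)=f(S\cup T)-f(S)$. A function $f:2^G\to\mathbb R$ is *submodular* if $f_S(e)\ge f_T(e)$ whenever $S\subseteq T$ and $e\notin T$. Throughout, $f$ is also monotone with $f(\emptyset)=0$, and $c(S)=\sum_{e\in S}c(e)$ is a known non-negative cost.

The profit $f-c$ can be negative, so its two terms are approximated separately. An algorithm is *$(\alpha,\beta)$-approximate* if its feasible output $S$ satisfies
$$\mathbb E[f(S)-c(S)]\ge\alpha f(O)-\beta c(O)$$
for every feasible $O$. In our hard instances $O$ maximizes $f-c$, so all results also hold if only optimal solutions are used for comparison.

The algorithm knows $\varepsilon\in[0,1)$ and can query only a function $F$ with $(1-\varepsilon)f\le F\le(1+\varepsilon)f$. We work with the rescaled oracle
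$$H=\frac{F}{1+\varepsilon},\qquad \rho=\frac{1-\varepsilon}{1+\varepsilon},\qquad\text{so that}\qquad \rho f\le H\le f. \tag{1}$$

Let $\alpha^*(\beta)$ be the supremum of the values $\alpha$ attained by randomized algorithms with at most $Q$ queries under the constraint $|S|\le k$. Call $O$ *$K$-fine* if $c(e)\le f(O)/K$ for all $e\in O$. Define $\alpha^*_K(\beta)$ in the same way, with the guarantee required only for $K$-fine sets.

**Our contribution** We determine these quantities in terms of the curves
$$g_\mu(\beta)=\frac{1-e^{-(1+\mu)\beta}}{1+\mu},\qquad h_\lambda(\beta)=\int_0^\beta e^{-(\beta-\tau)-2\lambda(\sqrt\beta-\sqrt\tau)}\,d\tau .$$
They solve
$$g'=1-g-\theta g,\qquad g(0)=0, \tag{2}$$
for $\theta(\tau)=\mu$ and $\theta(\tau)=\lambda/\sqrt\tau$, respectively. Put $L=\ln Q$ and $\Gamma=nL/k^2$.

**Main Theorem** *Fix $\beta\in(0,1]$ and $\mu,\lambda>0$, and let $n\to\infty$. Parameters that are not fixed may depend on $n$.*

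*(i) Fix $k\ge2$ and $\varepsilon$. If $k^2(n+1)\le Q=o(n^2)$, then for $j=1,\dots,k$,*
$$\alpha^*(j/k)\to\frac{1-\varepsilon}{1-\varepsilon+2\varepsilon k}\Big(1-\rho^j\big(1-\tfrac1k\big)^j\Big).$$

*(ii) Fix an integer $t\ge1$ and $\nu\in(0,\frac12)$. If $k\to\infty$, $k=n^{o(1)}$, $2\varepsilon k/t\to\mu$ and $n^{t+\nu}\le Q\le n^{t+1-\nu}$, then $\alpha^*(\beta)\to g_\mu(\beta)$.*

*In the remaining parts, assume $\varepsilon\to0$ and $L/\ln n\to\infty$.*

*(iii) If $\Gamma\to\infty$ and $2\varepsilon k(\ln\Gamma)/L\to\mu$, then $\alpha^*(\beta)\to g_\mu(\beta)$. This value is attained under every matroid of rank $k$.*

*(iv) Suppose $\Gamma\to0$ and $\varepsilon\sqrt{n/(2L)}\to\lambda$. For integers $K\le k$ with $\sqrt{nL}=o(K)$ and $K=o(n)$, we have $\alpha_K^*(\beta)\to h_\lambda(\beta)$. If $k=o(n)$, the optimal ratio for $c=0$ tends to $h_\lambda(1)$. For unrestricted costs,*
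$$h_{2\lambda}(\beta)-o(1)\le\alpha^*(\beta)\le h_\lambda(\beta)+o(1).$$

For example, let $\varepsilon=1/k$ with $k\to\infty$ and $k=n^{o(1)}$, and let $\beta=1$. The coefficient of Gong et al. (2023) tends to about $0.211$. The optimal coefficient is about $0.317$ with $n^{3/2}$ queries and $0.432$ with $n^{5/2}$ queries.

Parts (iii) and (iv) hold along arbitrary sequences. By a diagonal argument, they therefore hold up to any prescribed error for polynomial budgets of sufficiently large fixed degree.

The algorithm for (i) and (ii) is deterministic and runs in polynomial time. We also give a randomized polynomial-time counterpart for matroids. The algorithm for (iii) and (iv) respects the query budget but is not time-efficient.

## 2 Related work

**Exact oracles** Sviridenko et al. (2017) obtained essentially the ratio $(1-e^{-1},1)$. Feldman (2021) and Harshaw et al. (2019) did so with distorted objectives. The noiseless trade-off is $(1-e^{-\beta},\beta)$; see Feldman (2021) and Deng et al. (2024). Nemhauser and Wolsey (1978) determined the best ratio for each polynomial degree of the query budget when $c=0$. Part (i) extends their subquadratic case to noise and costs.

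**Noise without costs** Horel and Singer (2016) showed that greedy gives a constant ratio for $\varepsilon=O(1/k)$. They also showed that, for a suitable $k$, polynomially many queries give no constant ratio when $\varepsilon\ge n^{-1/2+\nu}$. Qian et al. (2017) analyzed noisy greedy further. For $t=1$ and $c=0$, our Theorem 1 reduces to the greedy recurrence of these papers. For matroids and additive error $\xi$, Aggarwal (2026) obtained $(1-e^{-1}-\delta)\mathrm{OPT}-O(k\xi)$. Hassidim and Singer (2017) and Bhawalkar et al. (2025) gave algorithms for random noise, which is a different model.

**Noise with costs** Gong et al. (2023) proved the cardinality ratio quoted in the abstract, and the ratio $\big(\frac{1-\varepsilon}{2(1+\varepsilon+2\varepsilon k)},1\big)$ for matroids of rank $k$. Deng et al. (2024) adapted their cardinality algorithm to auctions.

**Techniques** Section 3 combines distortion with the multi-element greedy steps of Nemhauser et al. (1978). Section 4 adapts the non-oblivious local search of Filmus and Ward (2014). Section 5 uses an optimal design in the spirit of Kiefer and Wolfowitz (1960), elimination as in Dudík et al. (2011), and truncated importance sampling as in Chatterjee and Diaconis (2018). Section 6 builds on the planted functions of Nemhauser and Wolsey and the masking oracle of Horel and Singer.

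## 3 The block greedy algorithm with the cardinality constraint

We begin with the problem $\max\{f(S)-c(S):|S|\le k\}$. Each of our algorithms produces a list of *candidates*, always including $\emptyset$, and returns one that maximizes $H-c$. By (1), the profit of the output is non-negative and is at least the value of $H-c$ on every candidate.

> **Algorithm 1** Distorted block greedy
>
> **Input:** $H$, $c$, $k$ and a block size $1\le t\le k$. Put $\eta=t/k$ and $q=\rho(1-\eta)$.
>
> For each $j=1,\dots,\lfloor k/t\rfloor$:
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,j$, choose $T\subseteq G$ with $|T|\le t$ maximizing $q^{j-i}H(S_{i-1}\cup T)-c(T)$, and set $S_i=S_{i-1}\cup T$.
> 3. Make $S_j$ a candidate.
>
> **Return** the best candidate.

**Lemma 1** *For every $S$ and every $O$ with $|O|\le k$, there is a random set $T$ of size at most $t$ such that*
$$\mathbb Ec(T)=\eta c(O),\qquad \mathbb EH(S\cup T)\ge qH(S)+\rho\eta f(O).$$

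*Proof* Pad $O$ to size $k$ with dummies of zero value and cost. Order it uniformly at random, and let $T$ consist of the non-dummies among the first $t$ elements. The expected successive marginal gains over $S$ are non-increasing and sum to $f_S(O)$. Hence $\mathbb Ef(S\cup T)\ge(1-\eta)f(S)+\eta f(O)$. Now apply (1). □

**Theorem 1** *Algorithm 1 makes at most $k^2(n+1)^t$ queries. Simultaneously for all $j\le k/t$, it is $(a_j,jt/k)$-approximate, where*
$$a_j=\rho\eta\,\frac{1-q^j}{1-q}.$$

*Proof* Fix $j$ and put $\Phi_i=q^{j-i}H(S_i)-c(S_i)$. The chosen block is at least as good as the random block of Lemma 1, so
$$\Phi_i\ge\Phi_{i-1}+\rho\eta q^{j-i}f(O)-\eta c(O).$$
Summing from $\Phi_0=0$ gives $H(S_j)-c(S_j)\ge a_jf(O)-j\eta c(O)$. There are at most $k^2$ steps, each with at most $(n+1)^t$ queries. □

For $t=1$, the single run $j=k$ takes $O(nk)$ queries and gives the ratio
$$\Big(\frac{1-\varepsilon}{1-\varepsilon+2\varepsilon k}\big(1-\rho^k(1-\tfrac1k)^k\big),\ 1\Big).$$
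This strictly improves Theorem 1 of Gong et al. (2023) for all $k$ and $\varepsilon$. In the setting of part (ii), $1-q=(1+\mu+o(1))\eta$. Thus $j=\lfloor\beta k/t\rfloor$ gives $a_j\to g_\mu(\beta)$.

## 4 The local search algorithm with the matroid constraint

Now the feasible sets are the independent sets of a matroid of rank $k$, given by an independence oracle. We use the following exchange theorem.

**Lemma 2** (Greene and Magnanti 1975) *Let $A$ and $O$ be bases, and let $A_1,\dots,A_m$ partition $A$. There is a partition $O_1,\dots,O_m$ of $O$ such that every $(A\setminus A_i)\cup O_i$ is a base.*

Counting shows that $|O_i|=|A_i|$. Fix $t$, and put $m=\lceil k/t\rceil$ and $\bar q=\rho m/(m+1)$. A *state* is a base $A$ partitioned into $m$ parts of size at most $t$. A *move* replaces one part by a set of the same size so that the union remains a base.

Write $A_I=\bigcup_{i\in I}A_i$, and let $\Phi_j$ be the mean of $H(A_I)$ over all $j$-subsets $I$ of $[m]$. For $J\in[m]$, define
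$$\Xi=\sum_{j=1}^J\frac{m^2\,\bar q^{J-j}}{(m+1)j}\,\Phi_j-Jc(A),\qquad \bar a_J=\frac{\rho(1-\bar q^J)}{1+m(1-\rho)}.$$

> **Algorithm 2** Block local search
>
> **Input:** $H$, $c$, the matroid, $t$, $J$ and $\delta\in(0,1)$.
>
> For each positive value $M$ of $H$ on a singleton:
> 1. Restrict the matroid to $\{e:H(e)\le M\}$. Add $k$ free dummies, ignored by $f$, $H$ and $c$, and truncate to rank $k$. Start at the base of dummies.
> 2. Estimate $\Xi$ within $\delta M/16$ by sampling, at the current state and after each possible move. If some estimated gain exceeds $\delta M/4$, make that move and repeat. Stop after at most $\lceil8m^2n/(\rho\delta)\rceil$ moves.
> 3. For a uniform $J$-subset $I$, make $A_I$ without its dummies a candidate.
>
> **Return** the best candidate.

**Lemma 3** *If no move increases $\Xi$ by more than $\Delta$, then every base $O$ satisfies*
$$\Phi_J-\tfrac Jm c(A)\ge\bar a_Jf(O)-\tfrac Jm c(O)-\Delta.$$

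*Proof* Use Lemma 2 and replace $A_i$ by $O_i$ for a uniform $i$. A uniform $j$-subset is affected with probability $j/m$. In that case it equals $I'\cup\{i\}$, where $I'$ is a uniform $(j-1)$-subset of $[m]\setminus\{i\}$.

We can generate $I'$ from a uniform $j$-subset $I''$ independent of $i$: delete $i$ if it is present, and a random member otherwise. Submodularity and monotonicity give
$$\mathbb Ef_{A_{I'}}(O_i)\ge\mathbb Ef_{A_{I''}}(O_i)\ge\frac{f(O)-\mathbb Ef(A_{I''})}{m}.$$
By (1), $\mathbb EH(A_{I'}\cup O_i)\ge\rho\Phi_{j-1}+(\rho f(O)-\Phi_j)/m$. The expected change of $\Phi_j$ is therefore at least
$$\frac{j(m+1)}{m^2}\Big(\bar q\,\Phi_{j-1}-\Phi_j+\frac{\rho f(O)}{m+1}\Big).$$
The weighted sum of these bounds telescopes, and $\Phi_0=0$. Including the cost term, we obtain
$$\Delta\ge-\Phi_J+\bar a_Jf(O)-\tfrac Jm\big(c(O)-c(A)\big).\qquad\square$$

**Theorem 2** *Algorithm 2 is $(\bar a_J-\delta,J/m)$-approximate and runs in time $(2n)^t\,\mathrm{poly}(n,1/\delta,1/\rho)$.*

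*Proof* In the run for $M$, all sampled values lie in $[0,nM/\rho]$. By Hoeffding's inequality, the stated time suffices to make all estimates accurate with probability at least $1-\delta/2$. Assume that they are.

The potential starts at $0$, never exceeds $m^2nM/\rho$, and gains more than $\delta M/8$ per move. The limit on moves is thus not reached, and Lemma 3 applies at termination with $\Delta=\delta M/2$.

We may assume $f(O)>0$. Take $M=\max_{e\in O}H(e)\le f(O)$, and extend $O$ to a base with dummies. The candidate of this run has expected $H-c$ at least $(\bar a_J-\delta/2)f(O)-\frac Jmc(O)$. The output always has non-negative profit, so inaccurate estimates lose at most a further $\delta f(O)/2$. □

For $t=1$ and $J=k$,
$$\bar a_k=\frac{1-\varepsilon}{1+\varepsilon+2\varepsilon k}\Big(1-\rho^k\big(\tfrac k{k+1}\big)^k\Big).$$
The last factor replaces the factor $\frac12$ of Gong et al., and it is larger for all $k\ge2$. If $t$ is fixed, $k\to\infty$ and $2\varepsilon k/t\to\mu$, then $\bar a_{\lfloor\beta m\rfloor}\to g_\mu(\beta)$.

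## 5 The elimination algorithm with a general query budget

In this section only queries to $H$ are counted. We assume $\varepsilon\to0$ and $L/\ln n\to\infty$, and we delete all loops of the matroid.

The algorithm uses one batch of queries to give every remaining comparison set a score that bounds the profit it demands. The average score is attained by a solution that we can construct. Sets that score little more than the average can then be discarded.

Fix $0<\delta<\min\{\beta,1/10\}$ and $N=\lceil1/\delta\rceil$. We treat three cases together, each with an offset $\sigma$ and a step $\eta=\eta(\tau)$ for $\tau\in[\delta,\beta]$.

| Case | Setting | $\sigma$ | $\eta$ | $\theta(\tau)$ |
|---|---|---|---|---|
| A | part (iii), any matroid | $0$ | $t/k$, where $t=\lfloor(1-3\delta)L/\ln\Gamma\rfloor$ | $\mu$ |
| B | $\varepsilon\sqrt{n/(2L)}\to\lambda$, any matroid | $0$ | $(1-3\delta)\sqrt{2\tau L/n}$ | $2\lambda/\sqrt\tau$ |
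| C | part (iv), cardinality, $K$-fine $O$ | $1/2$ | $2(1-3\delta)\sqrt{2\tau L/n}$ | $\lambda/\sqrt\tau$ |

Put $\zeta=n^{-3}$ in Cases A and B, and $\zeta=\delta K/n$ in Case C.

In Case A, $\varepsilon\to0$ gives $L/(k\ln\Gamma)\to0$. Hence $\Gamma/\ln\Gamma\le n$ eventually, so $\ln\Gamma=O(\ln n)$ and $t\to\infty$. In Cases B and C, $L/n\to0$. For large $n$ and all $\tau\in[\delta,\beta]$, we therefore have
$$\eta\ge1/n,\qquad N\eta\le\delta^2,\qquad\sigma N\eta\le\delta^2\zeta,\qquad\rho\ge1-\delta. \tag{3}$$
Define
$$\theta_n(\tau)=\frac{(1+\delta)(1-\rho)}{\eta(\tau)},\qquad w(\tau)=\exp\Big(-\int_\tau^\beta(1+\theta_n)\Big).$$
Then $\theta_n\to\frac{1+\delta}{1-3\delta}\theta$ uniformly on $[\delta,\beta]$.

For $x\ge0$, let $\mathrm{Poi}(x)$ be the law of a vector of independent Poisson variables with means $x_e$. Let $R(x)$ be the support of such a vector, and put $\hat f(x)=\mathbb Ef(R(x))$. The derivative $\partial_e\hat f(x)=\mathbb Ef_{R(x)}(e)$ is non-negative and non-increasing in $x$. In particular, $\hat f$ is concave along non-negative rays.

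Let $P$ be the convex hull of the independent sets. Randomized swap rounding (Chekuri et al. 2010) uses no value queries and turns $x\in P$ into an independent set $S$ with marginals $x$. For every submodular $f$, the value $\mathbb Ef(S)$ is at least that of independent sampling with marginals $x$. Since $1-e^{-x_e}\le x_e$, this gives
$$\mathbb E[H(S)-c(S)]\ge\rho\hat f(x)-c\cdot x. \tag{4}$$

**Scores** Let $G'\subseteq G$, and let $\pi$ be a distribution on a family $\mathcal B$ of independent subsets of $G'$. Put $p=\mathbb E_\pi\mathbf 1_B$ and $y=p+\zeta\mathbf 1_{G'}$.

A *draw* from $B$ returns each member of $B$ with probability $1/k$, and nothing otherwise. A *block* from $B$ is the set of outcomes of several independent draws. The number of draws is $t$ in Case A, and is Poisson with mean $\eta k$ in Cases B and C.

Given $\tau$, sample $B_1,\dots,B_N$ independently from $\pi$. Given these sets, independently sample a block $T_j$ from each $B_j$ and the set
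$$R_0=R\Big(\tau y-\sigma\eta\sum_{j=1}^N\mathbf 1_{B_j}\Big).$$
By (3), the intensity of $R_0$ lies between $(1-\delta)\tau y$ and $\tau y$. Put $R_i=R_0\cup T_1\cup\dots\cup T_i$, and define
$$D_\tau(B)=\frac1{N\eta}\sum_{i=1}^N\mathbb E\big[H(R_i)-\rho e^{-\eta}H(R_{i-1})\,\big|\,B_i=B\big],$$
$$U(B)=(1-\delta)^3\int_\delta^\beta w(\tau)D_\tau(B)\,d\tau-\beta c(B).$$

Two features of this definition give the exact constants. The increments of $H$ telescope over the $N$ blocks, which avoids charging the noise twice. The offset in Case C uses deviations on both sides of the sampling distribution, which doubles the admissible step.

> **Algorithm 3** Elimination of comparison sets
>
> For each positive singleton value $M$ of $H$ and each singleton cost $C\le2nM$, let $G'=\{e:H(e)\le M,\ c(e)\le C\}$. Let $\mathcal B$ consist of all independent subsets of $G'$. While $\mathcal B\neq\emptyset$:
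> 1. Choose a distribution $\pi$ on $\mathcal B$ maximizing $\Psi(\pi)=\sum_{e\in G'}\ln y_e+\frac1n\mathrm{Ent}(\pi)$, where $\mathrm{Ent}$ is the Shannon entropy.
> 2. Round $x=(1-\delta)\beta y$ to obtain a candidate.
> 3. Compute the estimates $\tilde U$ of Lemma 7.
> 4. Delete every $B$ with $\tilde U(B)\le\mathbb E_\pi\tilde U+M/n$.
>
> **Return** the best candidate.

In all three cases $\zeta\mathbf 1_{G'}\in\delta P$ for large $n$, so $x\in P$. On subsets of $G'$ we have $0\le H\le f\le2nM$.

**Lemma 4** *The distribution $\pi$ of Step 1 has full support, and $\sum_{e\in B}1/y_e\le n+1$ for all $B\in\mathcal B$. Deleting a proper subfamily of $\pi$-mass $z$ decreases $\max\Psi$ by at least $z/n$.*

*Proof* Entropy has infinite slope at zero, so $\pi$ has full support. Put $V(B)=\sum_{e\in B}1/y_e$. By stationarity, $V(B)-\frac1n\ln\pi(B)$ is constant on $\mathcal B$. Its mean under $\pi$ is $\sum_ep_e/y_e+\mathrm{Ent}(\pi)/n\le n+1$. Since $\ln\pi(B)\le0$, we get $V(B)\le n+1$.

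Let $\pi'$ be supported on the remaining sets. Concavity of the logarithm and stationarity give
$$\Psi(\pi')-\Psi(\pi)\le\mathbb E_{\pi'}V-\mathbb E_\pi V+\frac{\mathrm{Ent}(\pi')-\mathrm{Ent}(\pi)}n=\frac1n\,\mathbb E_{\pi'}\ln\frac{\pi}{\pi'}.$$
By Jensen's inequality, the right side is at most $\frac1n\ln(1-z)\le-z/n$. □

**Lemma 5** *Put $\alpha_n=(1-\delta)^5\int_\delta^\beta w$. Then*
$$U(B)\ge\alpha_nf(B)-\beta c(B)\quad(B\in\mathcal B),\qquad\mathbb E_\pi U\le\rho\hat f(x)-c\cdot x+\zeta nC.$$

*Proof* By submodularity, adding one draw from $B$ to a set $R$ multiplies the gap $f(R\cup B)-f(R)$ by at most $1-1/k$ in expectation. A block of either kind thus multiplies it by at most $e^{-\eta}$. Given $B_i=B$, the block $T_i$ is independent of $R_{i-1}$, so
$$\mathbb E[f(R_i)-e^{-\eta}f(R_{i-1})\mid B_i=B]\ge(1-e^{-\eta})f(B).$$
With (1) and (3), this gives $D_\tau(B)\ge\rho\frac{1-e^{-\eta}}\eta f(B)\ge(1-\delta)^2f(B)$. The first inequality follows.

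For the second, write $\bar H_i=\mathbb EH(R_i)$ and $\bar f_i=\mathbb Ef(R_i)$. Then
$$\begin{aligned}
N\eta\,\mathbb E_\pi D_\tau&=\bar H_N-\bar H_0+(1-\rho e^{-\eta})\sum_{i=0}^{N-1}\bar H_i\\
&\le\bar f_N-\bar f_0+(1-\rho)\bar f_N+N(1-\rho+\eta)\bar f_N .
\end{aligned}$$
Since $1/N\le\delta$,
$$\mathbb E_\pi D_\tau\le\frac{\bar f_N-\bar f_0}{N\eta}+(1+\theta_n)\bar f_N. \tag{5}$$

Let $\psi(\tau)=\hat f((1-\delta)\tau y)$. Given $B_1,\dots,B_N$, the blocks are independent of $R_0$, and $T_j$ contains $e$ with probability at most $\eta\mathbf 1_{B_j}(e)$. Submodularity and the lower bound on the intensity of $R_0$ give
$$\bar f_N-\bar f_0\le N\eta\sum_ep_e\,\partial_e\hat f((1-\delta)\tau y)\le\frac{N\eta\,\psi'(\tau)}{1-\delta}.$$
By concavity, $\bar f_0\le\hat f(\tau y)\le\psi(\tau)/(1-\delta)$ and $\tau\psi'(\tau)\le\psi(\tau)$. As $N\eta\le\delta\tau$, it follows that $\bar f_N\le\frac{1+\delta}{1-\delta}\psi(\tau)$. Substituting in (5),
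$$w\,\mathbb E_\pi D_\tau\le\frac{1+\delta}{1-\delta}\,w\big(\psi'+(1+\theta_n)\psi\big)=\frac{1+\delta}{1-\delta}(w\psi)'.$$
The integral of $(w\psi)'$ over $[\delta,\beta]$ is at most $\psi(\beta)=\hat f(x)$. To finish, use $(1-\delta)^2(1+\delta)\le\rho$ and $c\cdot x\le\beta\,c\cdot p+\zeta nC$. □

Next we show that one sample serves all sets $B$ at once. Let $X\ge(1-\delta)\tau y$. Put $P^-_B=\mathrm{Poi}(X-\sigma\eta\mathbf 1_B)$. Let $P_B^+$ be the law obtained by adding to $P^-_B$ the counts of an independent block from $B$. Let $\ell^\pm_B$ be the densities of these laws with respect to $\mathrm{Poi}(X)$, and put $\Lambda=e^{(1-\delta)L}$.

**Lemma 6** *For large $n$, every $B\in\mathcal B$ satisfies $P_B^\pm(\ell_B^\pm>\Lambda)\le n^{-5}$.*

*Proof* By Lemma 4,
$$\sum_{e\in B}\frac1{X_e}\le\frac{n+1}{(1-\delta)\tau}. \tag{6}$$
Below, $\mathbb E_X$ denotes expectation over $Z\sim\mathrm{Poi}(X)$.

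*Case A.* Here $\ell^-_B=1$. Let $\ell_j$ be the density obtained by adding exactly $j$ draws, and put $v=k^{-2}\sum_{e\in B}1/X_e$. Adding a Poisson number of draws with mean $s$ gives $\mathrm{Poi}(X+\frac sk\mathbf 1_B)$. Therefore
$$\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\ell_j(Z)=\prod_{e\in B}e^{-s/k}\Big(1+\frac s{kX_e}\Big)^{Z_e}.$$
Multiplying this identity for $s$ and $s'$ and taking expectations gives
$$\sum_{j,j'}\frac{s^j(s')^{j'}}{j!\,j'!}\,\mathbb E_X[\ell_j\ell_{j'}]=e^{s+s'+ss'v}.$$
Comparing coefficients,
$$\mathbb E_X\ell_t^2=\sum_{j=0}^t\binom tj^2j!\,v^j\le(1+tv)^t.$$
By (6) and $t\le L$, we have $tv\le2\Gamma/\delta$. The choice of $t$ then gives $\mathbb E_X\ell_t^2\le e^{(1-2\delta)L}$ for large $n$. This is the mean of $\ell_t$ under $P^+_B$, so Markov's inequality bounds the required probability by $e^{-\delta L}$.

*Cases B and C.* Each law has the form $\mathrm{Poi}(X+d\mathbf 1_B)$ with $d^2\le(1-3\delta)^2\,2\tau L/n$. By (3), the numbers $r_e=d/X_e$ are at least $-\delta$. For the corresponding density $\ell$, Taylor's theorem and (6) give
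$$\begin{aligned}
\ln\mathbb E_X\ell^{1+\delta}&=\sum_{e\in B}X_e\big[(1+r_e)^{1+\delta}-1-(1+\delta)r_e\big]\le\frac{\delta(1+\delta)}{2(1-\delta)}\sum_{e\in B}\frac{d^2}{X_e}\\
&\le\delta L\,(1+\delta)(1-2\delta)^2(1+1/n)\le\delta(1-2\delta)L.
\end{aligned}$$
Markov's inequality for $\ell^\delta$ under $P^\pm_B$ bounds the required probability by $e^{-\delta^2L}$.

Both bounds are eventually below $n^{-5}$, because $L/\ln n\to\infty$. □

**Lemma 7** *With $\lceil n^8\Lambda\rceil$ queries, one can compute numbers $\tilde U(B)\in[-4n^2M,4n^2M]$ such that, with probability at least $1-e^{-n}$, all $B\in\mathcal B$ satisfy $|\tilde U(B)-U(B)|\le M/n$.*

*Proof* A sample is generated as follows. Choose $\tau\in[\delta,\beta]$ and $i\in[N]$ uniformly. Sample $B_j$ for $j\ne i$ and $T_j$ for $j<i$. Put $X=\tau y-\sigma\eta\sum_{j\ne i}\mathbf 1_{B_j}$, sample $Z\sim\mathrm{Poi}(X)$, and query
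$$W=\operatorname{supp}Z\cup T_1\cup\dots\cup T_{i-1}.$$
This procedure does not depend on $B$. Replacing the law of $Z$ by $P^+_B$ or $P^-_B$ turns $W$ into $R_i$ or $R_{i-1}$, respectively, conditioned on $B_i=B$. Hence
$$U(B)+\beta c(B)=\mathbb E[Y\ell_B^+]-\mathbb E[\rho e^{-\eta}Y\ell_B^-],\qquad Y=(1-\delta)^3(\beta-\delta)\frac{w(\tau)}{\eta}H(W).$$
Here $0\le Y\le2n^2M$.

Replace each density by zero where it exceeds $\Lambda$, and take empirical means. By Lemma 6, each of the two terms acquires a bias of at most $2Mn^{-3}\le M/(4n)$. Each truncated variable lies in $[0,2n^2M\Lambda]$ and has mean at most $2n^2M$. Its variance is thus at most $4n^4M^2\Lambda$. By Bernstein's inequality, a sampling error above $M/(4n)$ has probability $e^{-\Omega(n^2)}$.

A union bound over at most $2^{n+1}$ estimates gives the stated accuracy. Since $|U|\le4n^2M$, clipping to the stated interval does not increase the error. □

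**Theorem 3** *With at most $Q$ queries, one can attain cost coefficient $\beta$ and value coefficient $g_\mu(\beta)-o(1)$ in Case A, $h_{2\lambda}(\beta)-o(1)$ in Case B, and $h_\lambda(\beta)-o(1)$ in Case C.*

*Proof* By Markov's inequality applied to $\tilde U+4n^2M$, Step 4 deletes $\pi$-mass at least $1/(9n^3)$. The values of $\Psi$ lie in an interval of length $O(n\ln n)$. By Lemma 4, each of the at most $n^2$ pairs $(M,C)$ therefore takes at most $n^6$ rounds. The total number of queries is $O(n^{16}\Lambda)$, which is at most $Q$ for large $n$. All estimates are accurate with probability at least $1-n^8e^{-n}$.

Fix a comparison set $O$. If $f(O)\le c(O)$, the empty candidate suffices, because $\alpha_n\le\beta$. Otherwise take $M=\max_{e\in O}H(e)$ and $C=\max_{e\in O}c(e)$. Then $0<M\le f(O)$ and $C<f(O)\le2nM$, so this pair is considered. Moreover $\zeta nC\le\delta f(O)$. In Case C this is the only use of $K$-fineness.

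Suppose that the estimates are accurate, and consider the round in which $O$ is deleted. In that round $U(O)\le\mathbb E_\pi U+3M/n$. By Lemma 5 and (4), its candidate $S$ satisfies
$$\mathbb E[H(S)-c(S)]\ge(\alpha_n-\delta-3/n)f(O)-\beta c(O).$$
The expectation is over the rounding, which does not affect the elimination. Inaccurate estimates lose at most a further $n^8e^{-n}f(O)$.

Let $n\to\infty$ and then $\delta\to0$. The coefficient tends to $\int_0^\beta\exp(-\int_\tau^\beta(1+\theta))\,d\tau$, which is the solution of (2) at $\beta$. □

## 6 The matching lower bounds with the cardinality constraint

All our hard instances hide a uniformly random set $O$ of a given size.

**Lemma 8** *Let the functions $f_O$ take values in $[0,1]$, and let $c$ and $H_0$ not depend on $O$. Suppose that, for every fixed $S$, the condition*
$$\rho f_O(S)\le H_0(S)\le f_O(S) \tag{7}$$
*fails with probability at most $\xi/Q$. Then there are oracles satisfying (1) on which every $Q$-query algorithm has expected profit, averaged over $O$, at most*
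$$\xi+\max_{|S|\le k}\big\{\mathbb E_Of_O(S)-(1-\xi)c(S)\big\}.$$

*Proof* Answer $H_0(S)$ when (7) holds, and $f_O(S)$ otherwise. Fix the algorithm's coins and run it on $H_0$ for at most $Q$ queries. Let $S$ be its output, or $\emptyset$ if it gives no feasible output. This run does not depend on $O$. By a union bound, the real run coincides with it with probability at least $1-\xi$. Otherwise the profit is at most $1$. □

In both constructions below, $f_O(O)=1$ and $f_O(S)\le\min\{1,|S|/|O|\}$. All elements have the same cost, which is at most $1/|O|$. Hence $O$ maximizes $f_O-c$.

**Theorem 4** *Fix $k\ge2$ and $\varepsilon$, and let $a_j$ be as in Theorem 1 with $t=1$. If $Q=o(n^2)$, then $\alpha^*(j/k)\le a_j+o(1)$ for $j=1,\dots,k$.*

*Proof* We have $a_0=0$ and $a_{u+1}=\rho\big(a_u+(1-a_u)/k\big)$. The increments $a_{u+1}-a_u=\rho q^u/k$ are positive and decreasing. For $0\le u\le k-1$, put
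$$a(u)=a_u,\qquad b(u)=a_u+\frac{1-a_u}k.$$
Beyond $k-1$, continue both sequences with slope $a_k-a_{k-1}$ and truncate them at $1$. They have three properties.

1. Both are non-decreasing and concave. For $b$, note that $b(k-1)-b(k-2)=q^{k-1}/k\ge a_k-a_{k-1}$.
2. The difference $b-a$ is non-increasing and at least $(1-b)/(k-1)$. Equality holds for $u\le k-1$, and afterwards $b-a$ is constant while $b<1$.
3. We have $\rho b(u)\le a(u+1)\le b(u)$. The first inequality is an equality for $u\le k-1$. Both inequalities survive adding a common positive amount to $a(u+1)$ and $b(u)$ and truncating at $1$.

Let $|O|=k$. For a set $S$, write $u=|S\setminus O|$ and $v=|S\cap O|$, and define
$$f_O(S)=\begin{cases}a(u),&v=0,\\[2pt] 1-(1-b(u))\dfrac{k-v}{k-1},&v\ge1.\end{cases}$$
By properties 1 and 2, the increments in $u$ and $v$ are non-negative and non-increasing in both variables. Thus $f_O$ is monotone submodular. Also $f_O(O)=1$, and singleton values are at most $1/k$.

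Take $H_0(S)=a(|S|)$. By property 3, condition (7) holds when $v\le1$. It also holds once $|S|$ exceeds a constant depending on $k$ and $\varepsilon$, since both functions then equal $1$. For smaller sets, $\Pr(v\ge2)=O(n^{-2})$. Lemma 8 therefore applies with $\xi=o(1)$.

Give each element the cost $\gamma=a_j-a_{j-1}$. For $|S|\le k$, we have $\mathbb E_Of_O(S)\le a_{|S|}+k^2/n$. By concavity, the average profit is at most $a_j-j\gamma+o(1)$. An $(\alpha,j/k)$-approximation requires profit at least $\alpha-j\gamma$. □

For the other parts we need the shape of the two curves.

**Lemma 9** *Each curve $g\in\{g_\mu,h_\lambda\}$ is concave and satisfies $0<g<1$ and $0<g'<1$ on $(0,\infty)$.*

*Proof* This is clear for $g_\mu$. For $h_\lambda$, put $a=1+\lambda/\sqrt\tau$, $b=-a'/a>0$ and $r=b/(a+b)$. Differentiating $g'=1-ag$ gives $g''=(a+b)(r-g')$. Since $1/r=1+2\sqrt\tau(\sqrt\tau+\lambda)^2/\lambda$, the function $r$ decreases from $1$.

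With $E(\tau)=\exp\int_1^\tau(a+b)$, we obtain $(E(g'-r))'=-Er'>0$. As $\tau\to0$, the factor $E$ is bounded, and $g'-r\to0$ because $0<g\le\tau$. Hence $g'>r>0$ and $g''<0$. The remaining bounds follow from $g'=1-ag$. □

**Theorem 5** *In parts (ii) and (iii) of the Main Theorem, $\alpha^*(\beta)\le g_\mu(\beta)+o(1)$. In part (iv), $\alpha^*(\beta)\le\alpha_K^*(\beta)\le h_\lambda(\beta)+o(1)$. For $\beta=1$ and $k=o(n)$, these bounds hold even with $c=0$.*

*Proof* In (ii) and (iii), put $K=k$. Then $K=o(n)$ in every case; in (iii) this follows from $\frac kn=\frac L{k\ln\Gamma}\cdot\frac{\ln\Gamma}\Gamma$.

Fix $\kappa>1$. Let $g$ solve (2) with $\theta=\mu/\kappa^2$ in (ii) and (iii), and with $\theta=\lambda/(\kappa^2\sqrt\tau)$ in (iv). Fix $\delta>0$ so small that $\gamma=g'(\beta)+2\delta\le1$.

*The function.* Let $|O|=K$. For a set $S$, put $\tau=|S|/K$ and $v=|S\cap O|/K$, and define
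$$\varphi(\tau,v)=1-(1-g(\tau-v))(1-v),$$
$$b(S)=\delta+\delta\tau+(1-\delta)\varphi(\tau,v),\qquad f_O(S)=\min\{1,\tau,b(S)\}.$$
Write $u=\tau-v$. The marginal gain of $\varphi$ is $(1-g(u))/K$ for an element of $O$, and $(g(u+1/K)-g(u))(1-v)$ for any other element. By Lemma 9, $b$ is monotone submodular with marginal gains at most $1/K$.

In particular, $b(S)-\tau$ is non-increasing in $S$. The marginal gain of $\min\{\tau,b\}$ equals
$$\min\{1/K,\ (b(S)-\tau)^++b_S(e)\},$$
which is non-negative and non-increasing in $S$. Truncation at $1$ preserves these properties. Thus $f_O$ is normalized, monotone and submodular, and $f_O(O)=1$.

*The oracle.* If $\tau<\delta$ or $\tau>1/\delta$, then $f_O(S)$ does not depend on $O$, and we set $H_0(S)=f_O(S)$.

For $\tau\in[\delta,1/\delta]$, the variable $Y=|S\cap O|$ is hypergeometric with mean $\bar y=\tau K^2/n$. The binomial Chernoff bounds apply to it (Hoeffding 1963):
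$$\Pr(Y\ge z)\le(e\bar y/z)^z\quad(z>\bar y),\qquad\Pr(|Y-\bar y|\ge z)\le2e^{-z^2/(2\bar y+2z/3)}.$$
We choose an interval $I_\tau$ as follows. All estimates are uniform in $\tau$.

- In (ii), take $I_\tau=[0,t]$. Then $\Pr(Y\notin I_\tau)\le n^{-t-1+o(1)}$.
- In (iii), take $I_\tau=[0,z]$ with $z=\kappa L/\ln\Gamma$. Since $\ln(z/(e\bar y))=(1-o(1))\ln\Gamma$, the probability is at most $e^{-(\kappa-o(1))L}$.
- In (iv), take $I_\tau=[\bar y-z,\bar y+z]$ with $z=\kappa\sqrt{2\bar yL}=o(\bar y)$. The probability is at most $2e^{-(\kappa^2-o(1))L}$.

In each case $\Pr(Y\notin I_\tau)=o(1/Q)$ and $\max I_\tau=o(K)$. Moreover, the length of the interval satisfies
$$\theta(\tau)\,\frac{|I_\tau|}K=\Big(\frac1\kappa+o(1)\Big)2\varepsilon. \tag{8}$$

By (2), $\partial_v\varphi=\theta(u)g(u)+vg'(u)$. Hence $\partial_v\ln\varphi=(1+o(1))\theta(\tau)$ uniformly for $\tau\in[\delta,1/\delta]$ and $Kv\in I_\tau$. By (8), for large $n$ the function $\ln\varphi$ varies by at most $2\varepsilon\le\ln(1/\rho)$ over this interval.

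For fixed $\tau$, the value $f_O$ is obtained from $\varphi$ by scaling, adding a positive constant and truncating. The same bound therefore holds for $\ln f_O$. Let $H_0(S)$ be the minimum of the expression defining $f_O(S)$ over $Kv\in I_\tau$. This depends only on $|S|$, and (7) holds whenever $Y\in I_\tau$. So Lemma 8 applies with $\xi=o(1)$.

*The profit.* Give every element the cost $\gamma/K$, so that $O$ is $K$-fine. Since $\varphi\le g(\tau)+v$,
$$\mathbb E_Of_O(S)\le\delta+\delta\tau+g(\tau)+\tau K/n. \tag{9}$$
For large $n$ we have $K/n+\xi\le\delta$. Concavity of $g$ then gives, for every $S$,
$$\mathbb E_Of_O(S)-(1-\xi)c(S)\le\delta+g(\tau)-\tau g'(\beta)\le\delta+g(\beta)-\beta g'(\beta).$$
An $(\alpha,\beta)$-approximation requires profit at least $\alpha-\beta\gamma$. Hence $\alpha\le g(\beta)+3\delta+o(1)$.

For $c=0$, take $K=k$. Then $\tau\le1$ for feasible sets, and (9) gives $\alpha\le g(1)+2\delta+o(1)$.

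Finally, let $\delta\to0$ and $\kappa\to1$. □

*Proof of the Main Theorem* Part (i) follows from Theorems 1 and 4. Part (ii) follows from Theorems 1 and 5. Parts (iii) and (iv) follow from Theorems 3 and 5. For the last upper bound in (iv), an admissible $K$ always exists, for instance $K=\lceil k\Gamma^{1/4}\rceil$. □

## 7 Conclusions

In the ranges considered, noise adds a single term $-\theta g$ to the noiseless equation $g'=1-g$, and the query budget determines $\theta$ exactly. For $k\ll\sqrt{nL}$ the rate is the constant $2\varepsilon k\ln(nL/k^2)/L$. For $k\gg\sqrt{nL}$ and fine costs it is $\varepsilon\sqrt{n/(2\tau L)}$. With subquadratically many queries, distorted greedy with distortion $\rho(1-1/k)$ is optimal for each fixed $k\ge2$ and $\varepsilon$.

We have not determined the exact curve for $k=\Theta(\sqrt{nL})$. For larger $k$ and unrestricted costs, our bounds differ by a factor of two in $\lambda$. We also do not know whether Algorithm 3 can be made time-efficient.

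## References

Aggarwal V (2026) Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134

Bhawalkar K, Cai Y, Feng Z, Liaw C, Lin T (2025) A unified approach to submodular maximization under noise. arXiv:2510.21128

Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. Ann Appl Probab 28(2):1099–1135

Chekuri C, Vondrák J, Zenklusen R (2010) Dependent randomized rounding via exchange properties of combinatorial structures. In: FOCS, pp 575–584

Deng Y, Karbasi A, Mirrokni V, Paes Leme R, Velegkas G, Zuo S (2024) Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513

Dudík M, Hsu D, Kale S, Karampatziakis N, Langford J, Reyzin L, Zhang T (2011) Efficient optimal learning for contextual bandits. In: UAI

Feldman M (2021) Guess free maximization of submodular and linear sums. Algorithmica 83:853–878

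Filmus Y, Ward J (2014) Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J Comput 43(2):514–542

Gong S, Liu B, Geng M, Fang Q (2023) Algorithms for maximizing monotone submodular function minus modular function under noise. J Comb Optim 45:96

Greene C, Magnanti TL (1975) Some abstract pivot algorithms. SIAM J Appl Math 29(3):530–539

Harshaw C, Feldman M, Ward J, Karbasi A (2019) Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: ICML, pp 2634–2643

Hassidim A, Singer Y (2017) Submodular optimization under noise. In: COLT

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Horel T, Singer Y (2016) Maximization of approximately submodular functions. In: NIPS, pp 3045–3053

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Can J Math 12:363–366

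Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. Math Oper Res 3(3):177–188

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294

Qian C, Shi JC, Yu Y, Tang K, Zhou ZH (2017) Subset selection under noise. In: NIPS

Sviridenko M, Vondrák J, Ward J (2017) Optimal approximation for submodular and supermodular optimization with bounded curvature. Math Oper Res 42(4):1197–1218
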